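# Recursive computation of invariant distributions without mean reversion: sharp step conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the steps $\gamma_n$ of the Lamberton–Pagès algorithm must decrease when no mean reverting assumption is made. We consider uniformly elliptic diffusions with bounded smooth coefficients. If $\sum\gamma_n^3<\infty$, the weighted empirical measures of the Euler and Milstein schemes converge almost surely as soon as an invariant distribution exists. The schemes also inherit recurrence, the ratio ergodic theorem and transience. For non-increasing steps this condition is necessary: whenever it fails, some recurrent planar diffusion has a scheme which escapes to infinity with positive probability. For steps of order $n^{-\theta}$, the algorithm converges for every positive recurrent diffusion of the class if and only if $\theta>1/3$. We also treat censored jumps of bounded rate and arbitrary size. For their usual Euler scheme the exact condition is $\sum\gamma_n^2<\infty$, while $\sum\gamma_n^3<\infty$ suffices if at most one jump per step is allowed.

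## 1 Introduction

In this paper, we study the recursive computation of the invariant distribution $\nu$ of a Markov process $(X_t)_{t\ge0}$, when the existence of $\nu$ is all that is known about its stability. The algorithm simulates one path of a scheme $(\overline X_n)_{n\in\mathbb N}$ with deterministic steps $\gamma_n\to0$ and returns

$$\nu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\,\delta_{\overline X_{k-1}},\qquad \Gamma_n=\sum_{k=1}^n\gamma_k\to\infty. \tag{1}$$

Ergodic simulation with a constant step was analysed by Talay [20]. The measures (1) were introduced by Lamberton and Pagès [9] for the Euler scheme of a strongly mean reverting diffusion. Their convergence was extended to weakly mean reverting drifts in [10], to non-Lipschitz coefficients by means of adaptive steps in [11], and to Lévy driven equations in [19]. Pagès and Rey built an abstract framework in [17], and applied it in [18] to the Milstein scheme and to censored jump processes. Later works obtain rates for decreasing step schemes under contraction assumptions, see [16], [4] and [1].

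The almost sure results quoted above all require a Lyapunov function of a special form. In the polynomial setting of [18], for instance, one needs an essentially quadratic $V$ which satisfies at least $\langle\nabla V,b\rangle\le\beta-\alpha V^a$, with $\alpha,a>0$. Weakening such assumptions is a stated aim of [18]. For a non-degenerate process, the ergodic theorem itself needs none of them. This raises the question of whether the algorithm needs them.

Some finite horizon estimates are known without contraction. For the Gaussian Euler scheme with additive noise, Girsanov's theorem bounds the relative entropy on path space by a multiple of $\sum\gamma_n^2$, see [6] and [7]. With a constant step $\gamma$, Mou, Flammarion, Wainwright and Bartlett [14] obtain the better order $\gamma^2T$ for the marginal at time $T$, under dissipativity at infinity. Altschuler and Chewi [2] give a general framework for such marginal bounds, based on local strong errors and on a regularity property of the scheme. Heavy tailed Langevin targets are treated in [15], with a step chosen according to the horizon. These marginal bounds do not give the almost sure behavior of (1).

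We answer the question for uniformly elliptic equations with bounded smooth coefficients. The answer depends on the steps, through the condition

$$\sum_{n\ge1}\gamma_n^3<\infty. \tag{2}$$

Under (2), the Euler and Milstein schemes satisfy the same ergodic theorem as the process (Theorems 2.2 and 3.1). In particular, $\nu_n\to\nu$ almost surely in $L^p$-Wasserstein distance whenever $\nu$ exists and has a moment of order $p$. The noise may be multiplicative, the innovations may be discrete, and Lévy areas need not be simulated.

For non-increasing steps, (2) is necessary for the preservation of recurrence. At $\gamma_n=\gamma_1n^{-1/3}$, the algorithm can fail even for a positive recurrent diffusion with additive noise, however small $\gamma_1$ is (Theorem 3.1). This is the step which gives the best rate in the central limit theorem of [9]. For the jump scheme of [18], with a Brownian term added, the exact condition is instead $\sum\gamma_n^2<\infty$. A simple modification of that scheme brings it back to (2) (Theorem 3.2).

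The proof starts from the decomposition of the weak error along the backward Kolmogorov equation, as in Talay and Tubaro [21]. We bound the $k$-th local error by $\gamma_k^2\sqrt{G_k}$, up to a summable term, and we show that $\sum\gamma_kG_k$ has bounded expectation along the scheme. This uses a discrete form of Bernstein's classical method (see [5] for nonlocal equations). Condition (2) then comes from the Cauchy–Schwarz inequality, and plays the role of square summability in Kakutani's theorem [8]. To reach almost sure statements, we treat noisy observations of the path as censored jumps of size zero. Censored jumps are thus a tool even for continuous diffusions.

Section 2 contains the general results. Section 3 applies them to the two schemes and proves that the step conditions are sharp.

## 2 Convergence without mean reversion – A general approach

### 2.1 Presentation of the framework

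#### 2.1.1 Notations

We denote by $\mathcal C_b^\infty$ the smooth functions which are bounded together with all their derivatives, and by $\mathcal C_K$ the continuous functions with compact support. Derivatives act on the space variable only, and $\|f\|_m=\max_{|\alpha|\le m}\sup|\partial^\alpha f|$. For $\delta>0$ we set

$$f^{[\delta]}(x)=\sup_{|y-x|\le\delta}f(y),\qquad f_{[\delta]}(x)=\inf_{|y-x|\le\delta}f(y).$$

The constant $C$ may change from line to line.

#### 2.1.2 The process and its approximation

Let $\pi$ be a $\sigma$-finite measure on a measurable space $F$ of marks. We consider the process $X$ on $\mathbb R^d$ with generator

$$Af(x)=\langle b,\nabla f\rangle(x)+\tfrac12\operatorname{Tr}[aD^2f](x)+\int_F\big(f(x+c(z,x))-f(x)\big)\zeta(z,x)\pi(dz),$$

where $a=\sigma\sigma^*$. The functions $c$ and $\zeta\ge0$ are measurable, and smooth in $x$. The jump rate $\lambda(x)=\int\zeta(z,x)\pi(dz)$ will be bounded by a constant $\overline\lambda$, so that $X$ is obtained by interlacing diffusion paths and jumps. Brownian diffusions correspond to $\zeta=0$.

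In this section the steps satisfy $0<\gamma_n\le1$, $\gamma_n\overline\lambda\le1$ and $\Gamma_n\to\infty$. When $\gamma_n\to0$, the two upper bounds hold after finitely many steps are dropped. Let $\overline X_0$ be arbitrary, and let $(\Delta_n(\cdot))_{n\ge1}$ be independent measurable random fields, independent of $\overline X_0$. The scheme is

$$\overline X_n=\overline X_{n-1}+\Delta_n(\overline X_{n-1})+\xi_n\,c(Z_n,\overline X_{n-1}),\qquad \xi_n\in\{0,1\}. \tag{3}$$

Given the past $\mathcal F_{n-1}$, the pair $(\xi_n,Z_n)$ is independent of $\Delta_n$, and

$$\mathbb P(\xi_n=1,\ Z_n\in dz\mid\mathcal F_{n-1})=\gamma_n\,\zeta(z,\overline X_{n-1})\,\pi(dz).$$

There is thus at most one jump per step.

We keep a record of the marks. A state is from now on a pair $(x,h)$, where $h$ is a finite sequence of marks. A jump with mark $z$ replaces $h$ by the concatenation $hz$. We denote by $P_t$ the semigroup of the process on this larger space, and by $Q_n$ the $n$-th transition kernel of the scheme.

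Let $\mathcal C$ be the space of measurable functions $f(x,h)$ which are smooth in $x$ and satisfy $\|f\|_m<\infty$ for every $m$, the supremum being taken over $(x,h)$. On $\mathcal C$ the generator is $A=L+J$, where $L$ is the diffusion part and

$$Jf=\int_F\tau_zf\;\zeta\,d\pi,\qquad \tau_zf(x,h)=f(x+c(z,x),hz)-f(x,h).$$

#### 2.1.3 Assumptions

**Coefficients.** With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, we assume

$$\mathcal H\ \equiv\ \begin{cases}(i)& b,\sigma\in\mathcal C_b^\infty,\ \text{ and } a\ge a_0I_d\text{ for some }a_0>0,\\ (ii)& \sup_{z,x}|\partial^\alpha c(z,x)|<\infty\ \text{ for }|\alpha|\ge1,\\ (iii)& \sup_x\int_F|\partial^\alpha\zeta|^2\,\zeta^{-1}\,d\pi<\infty\ \text{ for }|\alpha|\ge0.\end{cases}$$

For $\alpha=0$, (iii) says that $\overline\lambda<\infty$. It holds for every $\alpha$ if, in addition, the derivatives of $\log\zeta$ are bounded. No moment of the jumps is required.

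By the Cauchy–Schwarz inequality, (iii) bounds $\int|\partial^\alpha\zeta|\,d\pi$ uniformly in $x$. By the Sobolev embedding, it then bounds $\int\sup_{|y-x|\le1}|\partial^\alpha\zeta(z,y)|\,\pi(dz)$. We may therefore differentiate under the integral sign.

**Local moments.** For a sequence $\epsilon$ with $\gamma_n\le\epsilon_n\le1$, we assume that, for all $n$ and $x$,

$$\mathcal M(\epsilon)\ \equiv\ \begin{cases}|\mathbb E\Delta_n(x)-\gamma_nb(x)|+|\mathbb E\Delta_n(x)^{\otimes2}-\gamma_na(x)|+|\mathbb E\Delta_n(x)^{\otimes3}|\le C\gamma_n\epsilon_n,\\ \mathbb E|\Delta_n(x)|^6\le C\gamma_n^3.\end{cases}$$

The usual schemes of weak order one have $\epsilon_n=\gamma_n$. We set $R_{n,N}=\sum_{k=n+1}^N\gamma_k\epsilon_k^2$.

**Classical ergodic facts.** Let $P_t^0$ be the semigroup of $L$. It is strong Feller and has positive densities. Acting on functions of $x$, we have

$$P_t\ge e^{-\overline\lambda t}P_t^0,\qquad P_t=P^0_t+\int_0^tP_sJP^0_{t-s}\,ds.$$

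Hence the law of $X_t$ is equivalent to Lebesgue measure for $t>0$. Moreover $X$ is strong Feller, since $P_tf$ is the uniform limit of $P^0_sP_{t-s}f$ as $s\to0$.

We use the following standard consequences, see [3] and [13]. If $X$ has an invariant distribution, it is Harris recurrent. If it is Harris recurrent, its invariant measure $\mu$ is unique up to a factor, equivalent to Lebesgue measure and finite on compact sets. Let $(T_j)$ be the times of an independent Poisson process of rate one. The chain $(X_{T_j})$ is then Harris recurrent with invariant measure $\mu$. By [13, Theorem 17.3.2], for nonnegative $f,g\in L^1(\mu)$ with $\mu(g)>0$, and from every starting point,

$$\sum_{j\ge1}g(X_{T_j})=\infty\quad\text{and}\quad\frac{\sum_{j\le k}f(X_{T_j})}{\sum_{j\le k}g(X_{T_j})}\longrightarrow\frac{\mu(f)}{\mu(g)}\qquad a.s. \tag{4}$$

### 2.2 Convergence

The first result is a weak error estimate which makes no assumption on the long time behavior of $X$.

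**Theorem 2.1.** *Assume $\mathcal H$ and $\mathcal M(\epsilon)$. There is a constant $C$, depending only on the coefficients and on the constant in $\mathcal M(\epsilon)$, such that for all $f\in\mathcal C$ and $0\le n<N$,*

$$\|Q_{n+1}\cdots Q_Nf-P_{\Gamma_N-\Gamma_n}f\|_0\le C\|f\|_{11}\sqrt{R_{n,N}}. \tag{5}$$

For a scheme of weak order one with constant step $\gamma$, the error at time $T$ is thus $O(\gamma\sqrt T)$. No regularity of $f$ in the record $h$ is needed, and this leads to the main result of the section.

**Theorem 2.2.** *Assume $\mathcal H$, $\mathcal M(\epsilon)$ and $\sum_n\gamma_n\epsilon_n^2<\infty$. For every initial law, the following properties hold.*

**A.** *If $X$ has an invariant distribution $\nu$, then a.s. $\nu_n$ converges weakly to $\nu$. Moreover, $\nu_n(f)\to\nu(f)$ a.s. for every continuous $f$ such that $\nu(|f|^{[\delta]})<\infty$ for some $\delta>0$.*

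**B.** *If $X$ is Harris recurrent with invariant measure $\mu$, then for all $f,g\in\mathcal C_K$ with $g\ge0$ and $g\not\equiv0$,*

$$\sum_{k\ge1}\gamma_kg(\overline X_{k-1})=\infty\quad\text{and}\quad\frac{\nu_n(f)}{\nu_n(g)}\longrightarrow\frac{\mu(f)}{\mu(g)}\qquad a.s.$$

**C.** *If $|X_t|\to\infty$ a.s. from every starting point, then $|\overline X_n|\to\infty$ a.s.*

**Remark 2.1.** For $f(x)=|x|^p$ with $p>0$, and for $f(x)=\exp(s|x|^p)$ with $s>0$ and $0<p\le1$, the condition in A reduces to $\nu(f)<\infty$. This covers the polynomial and exponential growths considered in [18]. In particular, $\nu_n\to\nu$ a.s. in $L^p$-Wasserstein distance whenever $\nu(|x|^p)<\infty$.

**Remark 2.2.** By Abel summation, A extends to weights $\eta_n\ge0$ in place of $\gamma_n$ in (1). It suffices that $H_n=\sum_{k\le n}\eta_k\to\infty$, that $\eta_n/\gamma_n$ is monotone, and that $\eta_n\Gamma_n/(\gamma_nH_n)$ is bounded.

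### 2.3 Preliminary estimates

For $f\in\mathcal C$ we define the functions

$$\mathcal E(f)=A(f^2)-2fAf=\langle a\nabla f,\nabla f\rangle+\int_F(\tau_zf)^2\zeta\,d\pi,\qquad\mathcal E_k(f)=\sum_{|\alpha|\le k}\mathcal E(\partial^\alpha f).$$

All inequalities between functions are pointwise. By ellipticity,

$$|\partial^\alpha f|^2\le C\,\mathcal E_{|\alpha|-1}(f)\qquad\text{for }|\alpha|\ge1. \tag{6}$$

We write $[A,D]=AD-DA$.

**Lemma 2.1.** *Assume $\mathcal H$. For $f\in\mathcal C$ and $|\alpha|=k$,*

$$|[A,\partial^\alpha]f|\le C\,\mathcal E_k(f)^{1/2},\qquad|Af|+|A^2f|\le C\big(\mathcal E_3(f)+\mathcal E(Af)\big)^{1/2}. \tag{7}$$

*Moreover, for every $m\ge1$ there is $\kappa\in(0,1)$ such that, for all $f\in\mathcal C$,*

$$2\sum_{1\le|\alpha|\le m}\kappa^{|\alpha|}\,|\partial^\alpha f|\,|[A,\partial^\alpha]f|\le\frac14\sum_{|\alpha|\le m}\kappa^{|\alpha|}\,\mathcal E(\partial^\alpha f). \tag{8}$$

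*Proof.* We have $(\partial^\beta f)(x+c,hz)=\tau_z\partial^\beta f+\partial^\beta f$. The chain rule and $\mathcal H$(ii) therefore give, for $|\alpha'|\le k$,

$$|\partial^{\alpha'}\tau_zf|\le C\sum_{|\beta|\le k}|\tau_z\partial^\beta f|+C\sum_{1\le|\beta|\le k}|\partial^\beta f|.$$

By the Leibniz rule, the Cauchy–Schwarz inequality and $\mathcal H$(iii), it follows that $|\partial^\alpha Jf|\le C\mathcal E_k(f)^{1/2}$. The case $k=0$, applied to $\partial^\alpha f$, bounds $J\partial^\alpha f$ in the same way. The operator $[L,\partial^\alpha]$ contains only derivatives of orders $1$ to $k+1$, so (6) completes the first estimate in (7).

For the second, write $A^2f=L^2f+LJf+J(Af)$. The function $Af$ and the first two terms are bounded by $C\mathcal E_3(f)^{1/2}$. The last term is bounded by $C\mathcal E(Af)^{1/2}$.

Finally, let $S$ be the sum on the right of (8). For $1\le k\le m$ we have $\kappa^k\mathcal E_k(f)\le S$ and $\kappa^k\mathcal E_{k-1}(f)\le\kappa S$. By (6) and (7), the left side of (8) is at most $C\sqrt\kappa\,S$, with $C$ independent of $\kappa$. We take $\kappa$ small. ∎

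**Lemma 2.2.** *Assume $\mathcal H$. Then $P_t$ maps $\mathcal C$ into itself, $\partial_tP_tf=AP_tf=P_tAf$, and $\sup_{t\ge0}\|P_tf\|_m\le C_m\|f\|_m$ for every $m$.*

*Proof.* Differentiation of the stochastic flow gives $\|P^0_tf\|_m\le Ce^{Ct}\|f\|_m$. We also have $\|Jf\|_m\le C\|f\|_m$. Hence the Picard iteration for

$$u_t=P_t^0f+\int_0^tP^0_{t-s}Ju_s\,ds$$

converges in every norm $\|\cdot\|_m$, locally uniformly in $t$. Its limit lies in $\mathcal C$ and solves $\partial_tu=Au$. Itô's formula shows that $u_t=P_tf$ and that $\partial_tP_tf=P_tAf$.

Let $\psi_t=\sum_{|\alpha|\le m}\kappa^{|\alpha|}(\partial^\alpha u_t)^2$. By (8),

$$(A-\partial_t)\psi_t=\sum_{|\alpha|\le m}\kappa^{|\alpha|}\Big(\mathcal E(\partial^\alpha u_t)+2\,\partial^\alpha u_t\,[A,\partial^\alpha]u_t\Big)\ge0.$$

Thus $s\mapsto P_{t-s}\psi_s$ is non-increasing, and $\psi_t\le P_t\psi_0\le C\|f\|_m^2$. ∎

**Lemma 2.3.** *Assume $\mathcal H$ and $\mathcal M(\epsilon)$. For $f\in\mathcal C$,*

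$$|Q_nf-f-\gamma_nAf|\le C\gamma_n\epsilon_n\,\mathcal E_5(f)^{1/2}+C\gamma_n^3\|f\|_6, \tag{9}$$

$$Q_n(f^2)-(Q_nf)^2\ge\gamma_n\mathcal E(f)-C\gamma_n\epsilon_n\|f\|_3\,\mathcal E(f)^{1/2}. \tag{10}$$

*Proof.* Fix $(x,h)$ and drop the index $n$. Set

$$g(y)=f(x+y,h)-f(x,h),\qquad g_z(y)=f(x+c(z,x)+y,hz)-f(x+y,h).$$

Then $\partial^\alpha g_z(0)=\tau_z\partial^\alpha f$. The increment of $f$ over one step is $S=g(\Delta)+\xi g_Z(\Delta)$, and

$$\mathbb ES=\mathbb Eg(\Delta)+\gamma\int\mathbb Eg_z(\Delta)\,\zeta\,d\pi.$$

We have $\mathbb E|\Delta|^4+\mathbb E|\Delta|^5\le C\gamma^2\le C\gamma\epsilon$. Taylor's formula at order five therefore gives

$$|\mathbb Eg(\Delta)-\gamma Lf|\le C\gamma\epsilon\sum_{1\le|\alpha|\le5}|\partial^\alpha f|+C\gamma^3\|f\|_6,$$

$$|\mathbb Eg_z(\Delta)-\tau_zf|\le C\gamma\sum_{1\le|\alpha|\le5}|\tau_z\partial^\alpha f|+C\gamma^3\|f\|_6.$$

With (6) and the Cauchy–Schwarz inequality, this proves (9).

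For (10), let $Y=\langle\nabla f,\Delta\rangle+\xi\,\tau_Zf$. Since $\operatorname{Var}(S-Y)\ge0$,

$$\operatorname{Var}S\ge2\,\mathbb E[SY]-\mathbb E[Y^2]-2|\mathbb ES|\,|\mathbb EY|.$$

Here $|\mathbb ES|\le C\gamma\|f\|_2$ and $|\mathbb EY|\le C\gamma\,\mathcal E(f)^{1/2}$. By independence,

$$\mathbb E[SY]=\mathbb E[g(\Delta)\langle\nabla f,\Delta\rangle]+\gamma Jf\,\mathbb Eg(\Delta)+\gamma\int\Big(\mathbb E[g_z(\Delta)\langle\nabla f,\Delta\rangle]+\tau_zf\,\mathbb Eg_z(\Delta)\Big)\zeta\,d\pi.$$

Taylor's formula at order two shows that the first term is $\gamma\langle a\nabla f,\nabla f\rangle+O(\gamma\epsilon\|f\|_3|\nabla f|)$. The quantities $\mathbb Eg(\Delta)$, $\mathbb E[g_z(\Delta)\Delta]$ and $\mathbb Eg_z(\Delta)-\tau_zf$ are all $O(\gamma\|f\|_2)$. Hence

$$\mathbb E[SY]=\gamma\,\mathcal E(f)+O\big(\gamma\epsilon\|f\|_3\,\mathcal E(f)^{1/2}\big).$$

Expanding the square shows that $\mathbb E[Y^2]$ has the same form, and (10) follows. ∎

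### 2.4 Proof of Theorem 2.1

We may assume that $\|f\|_{11}=1$. We may also assume that $R:=R_{n,N}\le1$, since the left side of (5) is at most $2$. For $n\le k\le N$, let $u_k=P_{\Gamma_N-\Gamma_k}f$. Lemma 2.2 gives $\|u_k\|_{11}\le C$. Since $u_{k-1}=P_{\gamma_k}u_k$, it also gives

$$\|u_{k-1}-u_k-\gamma_kAu_k\|_5\le C\gamma_k^2,\qquad\|u_{k-1}-u_k-\gamma_kAu_k-\tfrac12\gamma_k^2A^2u_k\|_0\le C\gamma_k^3. \tag{11}$$

Take $\kappa$ from (8) with $m=5$. Let $\mathcal D$ consist of the operators $\partial^\alpha$, $|\alpha|\le5$, with weights $\kappa_D=\kappa^{|\alpha|}$, and of the operator $A$, with weight $\kappa_A=1$. We set

$$\Psi_k=\sum_{D\in\mathcal D}\kappa_D(Du_k)^2,\qquad G_k=\sum_{D\in\mathcal D}\kappa_D\,\mathcal E(Du_k).$$

Note that $0\le\Psi_k\le C$.

**Step 1. The local error.** By (9), (11) and (7),

$$|Q_ku_k-u_{k-1}|\le C\,e_k,\qquad\text{where }\ e_k=\gamma_k\epsilon_k\sqrt{G_k}+\gamma_k\epsilon_k^2. \tag{12}$$

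**Step 2. A discrete Bernstein inequality.** We show that

$$Q_k\Psi_k-\Psi_{k-1}\ge\tfrac12\gamma_kG_k-C\gamma_k\epsilon_k^2. \tag{13}$$

Let $D\in\mathcal D$, $v=Du_k$ and $\tilde v=Du_{k-1}$. By (10) and the convexity of the square,

$$Q_k(v^2)-\tilde v^2\ge\gamma_k\mathcal E(v)-Ce_k+2\tilde v\,(Q_kv-\tilde v).$$

If $D$ is the identity, the last term is $O(e_k)$ by (12). Otherwise, since $\|v\|_6\le C$, (9) and (11) give

$$\tilde v=v+O(\gamma_k),\qquad Q_kv-\tilde v=\gamma_k[A,D]u_k+O(\gamma_k\epsilon_k).$$

In this case $|v|+|[A,D]u_k|\le C\sqrt{G_k}$, by (6) and (7). It follows that

$$2\tilde v\,(Q_kv-\tilde v)=2\gamma_k\,v\,[A,D]u_k+O(e_k).$$

We sum over $D$ with the weights $\kappa_D$. Using $[A,A]=0$ and (8), we get

$$Q_k\Psi_k-\Psi_{k-1}\ge\tfrac34\gamma_kG_k-Ce_k.$$

Young's inequality yields (13).

**Step 3. Conclusion.** Let $(Y_k)_{k\ge n}$ be the scheme together with its record, started from $(x,h)$ at step $n$. We evaluate (13) at $Y_{k-1}$, take expectations and sum. The left side telescopes, so that

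$$\sum_{k=n+1}^N\gamma_k\,\mathbb EG_k(Y_{k-1})\le C(1+R)\le C.$$

By (12) and the Cauchy–Schwarz inequality,

$$|\mathbb Ef(Y_N)-u_n(x,h)|\le C\sum_{k=n+1}^N\mathbb Ee_k(Y_{k-1})\le C\sqrt R+CR\le C\sqrt R.\qquad∎$$

### 2.5 Proof of Theorem 2.2

We have $\sum\gamma_n^3<\infty$. Dropping finitely many steps, we assume that $\gamma_n(1+\overline\lambda)\le1$.

**Step 1. Observations as censored jumps.** Fix $\delta>0$. Let $\varphi$ be the probability density proportional to $\exp(-1/(\delta^2-|y|^2))\mathbf 1_{|y|<\delta}$. We add to $F$ a disjoint copy of $\mathbb R^d$, with Lebesgue measure, on which we set

$$c(z,x)=0,\qquad\zeta(z,x)=\varphi(z-x).$$

Assumption $\mathcal H$ still holds, and the laws of $X$ and $\overline X$ are unchanged. We call the new marks observations.

The observations $O_1,O_2,\dots$ of the process occur at the times $T_j$ of an independent Poisson process of rate one, and $|O_j-X_{T_j}|\le\delta$. Let $\overline O_1,\overline O_2,\dots$ be those of the scheme. Let $I_n$ be the indicator of an observation at step $n$, and let $N_n=I_1+\dots+I_n$. The $I_n$ are independent Bernoulli variables with means $\gamma_n$, so $N_n\sim\Gamma_n$ a.s. When $I_n=1$, we have $|\overline O_{N_n}-\overline X_{n-1}|\le\delta$.

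We apply (5) to the indicator that the record contains at least $j$ observations and that the first $j$ of them lie in a given Borel set. This function does not depend on $x$. Letting $N\to\infty$ and using a monotone class argument, we obtain, for every Borel set $B$ of sequences,

$$\Big|\mathbb P\big((\overline O_{N_n+j})_{j\ge1}\in B\mid\mathcal F_n\big)-\mathbb P_{\overline X_n}\big((O_j)_{j\ge1}\in B\big)\Big|\le C\sqrt{R_{n,\infty}}. \tag{14}$$

The right side tends to zero. We draw two consequences.

(a) *Let $B$ be invariant under adding or removing finitely many initial terms. If $(O_j)\in B$ a.s. from every starting point, then $(\overline O_j)\in B$ a.s.*

This follows by letting $n\to\infty$ in (14).

(b) *Let $K_j$, $j\ge1$, be closed sets. If a.s. $\operatorname{dist}(\overline O_j,K_j)>2\delta$ for all large $j$, then a.s. $\overline X_n\notin K_{N_n+1}$ for all large $n$.*

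Indeed, $\inf_x\mathbb P_x(|X_{T_1}-x|\le\delta)>0$, because $b$, $\sigma$ and $\lambda$ are bounded. By (14), there is $p>0$ such that, for large $n$,

$$\mathbb P\big(|\overline O_{N_n+1}-\overline X_n|\le2\delta\mid\mathcal F_n\big)\ge p.$$

Let $E_m$ be the event that $\operatorname{dist}(\overline O_j,K_j)\le2\delta$ for some $j\ge m$. If $\overline X_n\in K_{N_n+1}$ infinitely often, then $\limsup_n\mathbb P(E_m\mid\mathcal F_n)\ge p$ for every $m$. By Lévy's zero-one law, every $E_m$ then occurs, and this has probability zero.

Point C follows from (a) with $B=\{|o_j|\to\infty\}$, and from (b) with all the $K_j$ equal to a fixed ball.

**Step 2. Bounded test functions.** Assume that $X$ is Harris recurrent. Let $f,g\ge0$ be continuous, with $\mu(f^{[2\delta]})<\infty$ and $0<\mu(g_{[2\delta]})<\infty$. Set $\rho_\delta=\mu(f^{[2\delta]})/\mu(g_{[2\delta]})$. By (4), the set

$$B=\Big\{(o_j):\ \sum_jg_{[\delta]}(o_j)=\infty,\ \ \limsup_k\frac{\sum_{j\le k}f^{[\delta]}(o_j)}{\sum_{j\le k}g_{[\delta]}(o_j)}\le\rho_\delta\Big\}$$

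satisfies the assumptions of (a). Therefore, a.s.,

$$\sum_kI_kg(\overline X_{k-1})=\infty,\qquad\limsup_n\frac{\sum_{k\le n}I_kf(\overline X_{k-1})}{\sum_{k\le n}I_kg(\overline X_{k-1})}\le\rho_\delta. \tag{15}$$

We now use Lévy's extension of the Borel–Cantelli lemma. A series of uniformly bounded nonnegative adapted variables a.s. converges or diverges together with its compensator, and their partial sums are equivalent when they diverge. Thus, for bounded $f$ and $g$, we may replace $I_k$ by $\gamma_k$ in (15). The resulting statement concerns $\overline X$ only, so we may let $\delta\to0$.

For nonzero nonnegative $f,g\in\mathcal C_K$, we obtain $\limsup\nu_n(f)/\nu_n(g)\le\mu(f)/\mu(g)$. Exchanging $f$ and $g$, and using linearity, we get B.

If $\mu=\nu$ is a probability, we take $g=1$. This gives $\limsup\nu_n(f)\le\nu(f)$ for every bounded continuous $f\ge0$. The same bound for $\|f\|_0-f$ shows that $\nu_n(f)\to\nu(f)$ a.s. A countable convergence determining family then gives the weak convergence in A.

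**Step 3. Unbounded test functions.** It remains to treat a continuous $f\ge0$ such that $\nu(f^{[3\delta]})<\infty$ for all small $\delta$. Write $f_k=f(\overline X_{k-1})$ and $S_n=\sum_{k\le n}I_kf_k$. By (15) with $g=1$,

$$\limsup_nS_n/\Gamma_n\le\rho_\delta=\nu(f^{[2\delta]})\qquad a.s. \tag{16}$$

By (4), $f^{[2\delta]}(O_j)\le f^{[3\delta]}(X_{T_j})=o(j)$ a.s. So (a) gives $f^{[2\delta]}(\overline O_j)=o(j)$. Applying (b) to $K_j=\{f\ge\eta j\}$ for each rational $\eta>0$, we find that $\max_{k\le n}f_k=o(\Gamma_n)$ a.s.

Let $\xi_k$ denote the indicator of a jump with a mark in the original space $F$. Let $\mathcal G$ be generated by all the $\overline X_k$ and $\xi_k$. Given $\mathcal G$, the $I_k$ are independent Bernoulli variables with means

$$p_k=\frac{\gamma_k(1-\xi_k)}{1-\gamma_k\lambda(\overline X_{k-1})}\ge\gamma_k(1-\xi_k).$$

Set $m_n=\sum_{k\le n}p_kf_k$. Then $\operatorname{Var}(S_n\mid\mathcal G)\le m_n\,o(\Gamma_n)$. Suppose that $m_n\ge(\rho_\delta+\eta)\Gamma_n$ along a subsequence, which can be chosen $\mathcal G$-measurable. By Chebyshev's inequality, $S_n/m_n\to1$ in conditional probability along it, and this contradicts (16). Hence

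$$\limsup_n\frac1{\Gamma_n}\sum_{k\le n}\gamma_k(1-\xi_k)f_k\le\rho_\delta\qquad a.s.$$

To handle the steps with $\xi_k=1$, consider the martingale

$$\sum_{k\le n}\gamma_k\big(\xi_k-\gamma_k\lambda(\overline X_{k-1})\big)\frac{f_k\wedge\Gamma_k}{\Gamma_k}.$$

Its second moment is at most $\overline\lambda\sum_k\gamma_k^3$, so it converges. Since $f_k\le\Gamma_k$ for large $k$, Kronecker's lemma gives

$$\frac1{\Gamma_n}\sum_{k\le n}\gamma_k\xi_kf_k\le\frac{\overline\lambda}{\Gamma_n}\sum_{k\le n}\gamma_k^2f_k+o(1)=o\big(1+\nu_n(f)\big).$$

Thus $\limsup\nu_n(f)\le\nu(f^{[2\delta]})$, which tends to $\nu(f)$ as $\delta\to0$. Weak convergence gives $\liminf\nu_n(f)\ge\nu(f)$. This proves A. ∎

## 3 Applications

From now on, the steps are positive, with $\gamma_n\to0$ and $\Gamma_n\to\infty$.

### 3.1 The Milstein scheme

#### 3.1.1 Presentation and main result

We consider $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ under $\mathcal H$(i), and we denote by $\sigma_i$ the columns of $\sigma$. As in [18], the Milstein scheme is (3) without jumps and with

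$$\Delta_n(x)=\gamma_nb(x)+\sqrt{\gamma_n}\,\sigma(x)U_n+\gamma_n\sum_{i,j,l=1}^d\partial_{x_l}\sigma_i(x)\,\sigma_{l,j}(x)\,\mathcal W_n^{i,j}.$$

The pairs $(U_n,\mathcal W_n)$ are independent, centered and bounded in $L^6$. For $q\in\{2,3\}$, we introduce

$$\mathcal N_q\ \equiv\ \begin{cases}U_n\text{ has the same moments as }\mathcal N(0,I_d)\text{ up to order }q,\\ \mathbb E[U_n\otimes\mathcal W_n]=0\ \text{ if }q=3.\end{cases}$$

Assumption $\mathcal N_3$ holds for the normalized Brownian increments and iterated integrals, with or without Lévy areas. It also holds for the Euler scheme ($\mathcal W_n=0$) with Gaussian or Rademacher innovations.

**Theorem 3.1.**

**A.** *Assume $\mathcal H$(i), $\mathcal N_q$ and $\sum\gamma_n^q<\infty$. Then all the conclusions of Theorem 2.2 hold.*

*Now let the $U_n$ be standard Gaussian and the steps be non-increasing.*

**B.** *If $\sum\gamma_n^3=\infty$, there is $b\in\mathcal C_b^\infty(\mathbb R^2;\mathbb R^2)$ such that $dX_t=b(X_t)dt+dW_t$ is Harris recurrent while, from every starting point,*

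$$\mathbb P\Big(\liminf_n|\overline X_n|/\Gamma_n>0\Big)>0. \tag{17}$$

**C.** *If $\liminf n^{1/3}\gamma_n>0$ and $p\ge0$, the drift in B can be chosen so that $X$ has an invariant distribution with a finite moment of order $p$.*

Thus, for Gaussian innovations and non-increasing steps, the conclusions of Theorem 2.2 hold for all diffusions satisfying $\mathcal H$(i) if and only if $\sum\gamma_n^3<\infty$. For $\gamma_n=\gamma_1n^{-\theta}$ with $\theta\in(0,1]$, the algorithm converges a.s. for all the positive recurrent ones if and only if $\theta>1/3$.

**Remark 3.1.** Let $\varrho$ be any positive probability density with $\nabla\log\varrho\in\mathcal C_b^\infty$. By A, the Langevin algorithm, with $b=\frac12\nabla\log\varrho$ and $\sigma=I_d$, converges a.s. to $\varrho$ under (2). This includes the Cauchy and Student laws. For these, $\langle\nabla V,b\rangle$ is bounded for every essentially quadratic $V$, so the mean reverting condition recalled in the introduction fails.

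**Remark 3.2.** In A, boundedness of $b$ cannot be replaced by linear growth. On $\mathbb R^2$, take $\sigma=I_2$ and $b(x)=x^\perp-x/\sqrt{1+|x|^2}$. The density proportional to $\exp(-2\sqrt{1+|x|^2})$ is invariant. With $\Pi_n=\prod_{k\le n}\sqrt{1+\gamma_k^2}$, we have

$$|\overline X_n|/\Pi_n\ge|\overline X_0|-\sum_{k\ge1}\big(\gamma_k+\sqrt{\gamma_k}\,|U_k|\big)/\Pi_k.$$

For $\gamma_n=n^{-\theta}$ with $\theta<1/2$, the series has finite expectation. So the scheme escapes with positive probability when $|\overline X_0|$ is large. Our results therefore complement those of [18], which allow unbounded and degenerate coefficients.

**Remark 3.3.** For positive recurrent diffusions alone, Theorem 3.1 settles all polynomial steps. It does not decide borderline sequences such as $(n\log n)^{-1/3}$.

#### 3.1.2 Construction of the counterexample

We build a planar diffusion which performs a statistical test on its own path. The first coordinate moves through a periodic drift, on which the scheme has a bias of order $\gamma_n$. The second coordinate accumulates this bias. The true process fails the test and is sent back to the origin, whereas the scheme can pass it forever.

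Let $\beta(x)=2+\sin x$, and set

$$L_1=\beta\partial_x+\tfrac12\partial_x^2,\qquad L_2=\tfrac12\beta^2\partial_x^2+\tfrac12\beta\partial_x^3+\tfrac18\partial_x^4.$$

One Gaussian Euler step for the drift $\beta$ acts on smooth functions as $I+\gamma L_1+\gamma^2L_2+O(\gamma^3)$.

**Lemma 3.1.** *There are smooth $2\pi$-periodic functions $\chi,\chi_1,\chi_2$ and a constant $v\ge1$ such that $L_2\chi+L_1\chi_1=1$ and $\beta+L_1\chi_2=v$.*

*Proof.* Let $m$ be the invariant density of $L_1$ on the circle. By the Fredholm alternative, $L_1\phi=m(g)-g$ has a smooth periodic solution $\phi$ for every smooth periodic $g$. This gives $\chi_2$, with $v=m(\beta)$. It also gives $\chi_1$ once we have found $\chi$ with $m(L_2\chi)=1$.

The flux $j=\beta m-\frac12m'$ is constant, and $2\pi j=m(\beta)>0$. Integrating by parts and using $m'=2\beta m-2j$, we get

$$m(L_2\chi)=\int_0^{2\pi}\chi''\Big(\tfrac12\beta^2m-\tfrac12(\beta m)'+\tfrac18m''\Big)dx=\int_0^{2\pi}\chi''\Big(\tfrac12j\beta-\tfrac14\beta'm\Big)dx.$$

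The last bracket takes different values at $\pi/2$ and $3\pi/2$. Since $\chi''$ ranges over all smooth periodic functions of mean zero, this linear form in $\chi$ is not zero. ∎

We call a smooth function $w:(0,\infty)\to(0,\infty)$ *admissible* if $w(t)\to0$ as $t\to\infty$, $\int_1^\infty w^2=\infty$, and

$$-\tfrac34w(t)\le tw'(t)\le0,\qquad|w^{(k)}(t)|\le C_kw(t)t^{-k}\quad(k\ge1).$$

In particular,

$$1\le w(s)/w(t)\le(t/s)^{3/4}\qquad\text{for }s\le t. \tag{18}$$

Fix an admissible $w$ and a constant $K>0$. A constant is called *absolute* if it depends neither on $w$, nor on $K$, nor on the steps. For $(x,y)\in\mathbb R^2$, set

$$r=(r_0^2+x^2+y^2)^{1/2},\quad r_0=15(1+\|\chi\|_0),\qquad\Lambda(x,y)=w(r)\big(y+\chi(x)\big).$$

We have $y(y+\chi)\le\frac{16}{15}r^2$ and $|\partial^\alpha(w(r))|\le Cw(r)r^{-|\alpha|}$. Hence, with an absolute $C_0\ge1$,

$$\partial_y\Lambda\ge\tfrac15w(r),\qquad|\nabla\Lambda|\le C_0w(r),\qquad\partial^\alpha\Lambda=w(r)\big(\partial^\alpha\chi+O(1/r)\big)\ \text{ for }|\alpha|\ge2. \tag{19}$$

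We define a first drift $b^0=(b^0_1,b^0_2)$ by

$$b_1^0=\beta(x),\qquad b^0_2=-\frac{\beta\,\partial_x\Lambda+\frac12(\partial_x^2+\partial_y^2)\Lambda+Kw(r)^2}{\partial_y\Lambda}.$$

Its generator $A^0$, with $\sigma=I_2$, satisfies

$$A^0\Lambda=-Kw(r)^2. \tag{20}$$

By (19), $b^0\in\mathcal C_b^\infty$, and $\limsup_{r\to\infty}|b^0|$ is bounded by an absolute constant.

We now add a return drift in the lower half-plane. Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set

$$V=r+\frac y2,\qquad\Theta=\Big(\frac{x}{20C_0r},\ \frac12+\frac yr\Big),\qquad b=b^0-M\rho(y)\,\Theta.$$

Let $A$ be the generator associated with $b$. We have $\langle\Theta,\nabla V\rangle\ge|\nabla V|^2/(20C_0)$ and $\liminf_{r\to\infty}|\nabla V|\ge1/2$. So we can fix an absolute $M$ such that

$$AV\le C\ \text{ everywhere},\qquad AV\le-1\ \text{ on }\{y\le-1\}\text{ for large }r. \tag{21}$$

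Then $b\in\mathcal C_b^\infty$, and $\limsup_{r\to\infty}|b|$ is again bounded by an absolute constant.

#### 3.1.3 Recurrence of the diffusion

**Proposition 3.1.** *Let $dX_t=b(X_t)dt+dW_t$, with $b$ as above.*

**A.** *If $K\ge C_0^2$, then $X$ is Harris recurrent.*

**B.** *Let $w(t)=t^{-1/2}$ and $p\ge0$. For $K$ large enough, $X$ has an invariant distribution with a finite moment of order $p$.*

*Proof.* We use the Foster–Lyapunov criteria [12]. Let $\mathcal V\ge0$ be smooth and tend to infinity. If $A\mathcal V\le0$ outside a compact set, the elliptic diffusion $X$ is Harris recurrent. If $A\mathcal V\le-r^p/C$ outside a compact set, it has an invariant distribution which integrates $r^p$.

All the inequalities below are meant for large $r$. We first record three facts about $e^\Lambda$, for $K\ge C_0^2$.

1. On $\{y\ge-r/4\}$, (19) gives $\langle\Theta,\nabla\Lambda\rangle\ge0$. With (20), it follows that $Ae^\Lambda\le-\frac K2w(r)^2e^\Lambda$ there.
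2. On $\{y\ge-1\}$, which is contained in the previous set, $e^\Lambda\ge1/2$.
3. On $\{y<-r/4\}$, (18) gives $\Lambda\le-r^{1/4}/C$. So $e^\Lambda$ and its derivatives decay there faster than any power of $r$.

For A, let $\Phi(t)=\int_1^tw^2$ and $\mathcal V=\Phi(V)+M'e^\Lambda$. The function $\Phi$ is concave and tends to infinity. Thus $A\Phi(V)\le w(V)^2AV$, and $w(V)$ is comparable to $w(r)$.

On $\{y\ge-1\}$, facts 1 and 2 and (21) give $A\mathcal V\le0$ if $M'$ is large. On $\{y\le-1\}$, we have $A\Phi(V)\le-r^{-3/2}/C$ by (18) and (21). There $Ae^\Lambda$ is either nonpositive or negligible, by facts 1 and 3. This proves A.

For B, let $\mathcal V=V^{p+1}+M'r^{p+1}e^\Lambda$. By (21), $A(V^{p+1})\le Cr^p$ everywhere, and $A(V^{p+1})\le-r^p/C$ on $\{y\le-1\}$. On $\{y\ge-r/4\}$, fact 1 gives

$$A(r^{p+1}e^\Lambda)\le r^pe^\Lambda\Big(-\frac K2+(p+1)|b|+o(1)\Big).$$

The asymptotic bound on $|b|$ does not depend on $K$. So the right side is at most $-r^pe^\Lambda$ for a suitable $K$. Facts 2 and 3 then give $A\mathcal V\le-r^p/C$ for $M'$ large. ∎

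#### 3.1.4 Escape of the scheme

We set $\gamma(t)=\gamma_n$ for $t\in[\Gamma_{n-1},\Gamma_n)$, so that $\int_0^\infty\gamma(t)^2dt=\sum\gamma_n^3$.

**Proposition 3.2.** *There is an absolute $c_0>0$ with the following property. If the steps are non-increasing and*

$$\limsup_{T\to\infty}\frac{\int_1^Tw(t)^2\,dt}{\int_1^Tw(t)\gamma(t)\,dt}\le\frac{c_0}K, \tag{22}$$

*then the Gaussian scheme with drift $b$ and $\sigma=I_2$ satisfies (17) from every starting point.*

*Proof.* We first study the scheme $\overline X_n=(\overline x_n,\overline y_n)$ with drift $b^0$. Let $r_n=r(\overline X_n)$ and $w_n=w(r_{n-1})$.

**Step 1. The clock.** By Lemma 3.1, the increments of $\overline x_n+\chi_2(\overline x_n)$ have conditional mean $v\gamma_n+O(\gamma_n^2)$ and conditional variance $O(\gamma_n)$. The strong law for martingales gives $\overline x_n/\Gamma_n\to v$ a.s. In particular $r_n\to\infty$, so $\limsup r_n/\Gamma_n\le\limsup_{r\to\infty}|b^0|$. By (18), there is an absolute $C_1$ such that, a.s. for large $n$,

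$$C_1^{-1}\le w_n/w(t)\le C_1\qquad\text{for }t\in[\Gamma_{n-1},\Gamma_n].$$

Set $s_n=\sum_{k\le n}\gamma_kw_k^2$ and $s_n'=\sum_{k\le n}\gamma_k^2w_k$, and take $c_0=1/(2C_1^3)$. By (22), both sums tend to infinity, and $\limsup s_n/s_n'\le1/(2K)$ a.s.

**Step 2. The bias.** Let $\Lambda_1=w(r)\chi_1(x)$ and

$$D_n=(\Lambda+\gamma_n\Lambda_1)(\overline X_n)-(\Lambda+\gamma_n\Lambda_1)(\overline X_{n-1}).$$

Since $\Lambda_1$ is bounded and the steps are monotone, Abel summation gives $\sum_{k\le n}D_k=\Lambda(\overline X_n)+O(1)$.

By (18) and (19), each derivative of positive order of $\Lambda$ or $\Lambda_1$, at a point $\overline X_{n-1}+u$, is bounded by $Cw_n(1+|u|)$. Hence $\mathbb E[D_n^2\mid\mathcal F_{n-1}]\le C\gamma_nw_n^2$. Let $\widetilde A$ be the operator $A^0$ with its coefficients frozen at $\overline X_{n-1}$. Expanding the Gaussian semigroup generated by $\widetilde A$, we get

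$$\mathbb E[D_n\mid\mathcal F_{n-1}]=\Big(\gamma_nA^0\Lambda+\tfrac12\gamma_n^2\widetilde A^2\Lambda+\gamma_n^2A^0\Lambda_1\Big)(\overline X_{n-1})+O(\gamma_n^3w_n).$$

The operator $\widetilde A^2$ contains only derivatives of order at least two. So, at the point $\overline X_{n-1}$, (19) gives

$$\tfrac12\widetilde A^2\Lambda=w(r)\big(L_2\chi+O(1/r)\big).$$

Similarly, $A^0\Lambda_1=w(r)(L_1\chi_1+O(1/r))$. By (20) and Lemma 3.1,

$$\mathbb E[D_n\mid\mathcal F_{n-1}]=-K\gamma_nw_n^2+(1+o(1))\,\gamma_n^2w_n\qquad a.s.$$

The martingale part of $\sum_{k\le n}D_k$ has bracket $O(s_n)$, so it is $o(s_n)$ a.s. Therefore

$$\Lambda(\overline X_n)=(1+o(1))\,s_n'-(K+o(1))\,s_n\longrightarrow+\infty,$$

and $\overline y_n\to+\infty$ a.s.

**Step 3. Conclusion.** There is $n_0\ge1$ such that, with positive probability, $\overline y_n\ge0$ for all $n\ge n_0$ and $\overline x_n/\Gamma_n\to v$. At step $n_0$, the schemes with drifts $b^0$ and $b$ both have everywhere positive densities. From then on, they have the same transitions as long as they stay in $\{y\ge0\}$. The same event therefore has positive probability for the drift $b$. ∎

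#### 3.1.5 Proof of Theorem 3.1

**Step 1. Proof of A.** We have $\mathbb E\Delta_n=\gamma_nb$ and $\mathbb E|\Delta_n|^6\le C\gamma_n^3$. Under $\mathcal N_2$, both $\mathbb E\Delta_n^{\otimes2}-\gamma_na$ and $\mathbb E\Delta_n^{\otimes3}$ are $O(\gamma_n^{3/2})$. Their terms of order $\gamma_n^{3/2}$ are linear in $\mathbb E[U_n\otimes\mathcal W_n]$ and $\mathbb EU_n^{\otimes3}$. Under $\mathcal N_3$, both quantities are thus $O(\gamma_n^2)$. Hence $\mathcal M(\epsilon)$ holds with $\epsilon_n=\gamma_n^{(q-1)/2}$. Since $\gamma_n\epsilon_n^2=\gamma_n^q$, Theorem 2.2 applies.

**Step 2. Proof of B.** Take $K=C_0^2$. By Propositions 3.1 and 3.2, it suffices to find an admissible $w$ which satisfies (22). With $k(u)=\sqrt u\,(1+u)^{-2}$, define $w_0>0$ by

$$w_0(t)^2=\int_0^\infty\gamma(ut)^2k(u)\,du=\int_0^\infty\gamma(s)^2\frac{\sqrt{st}}{(s+t)^2}\,ds.$$

The first expression shows that $w_0$ is non-increasing, tends to zero, and satisfies $w_0\ge\gamma/C$. The second shows that $t^{3/2}w_0(t)^2$ is non-decreasing, and gives the bounds on the derivatives. So $w_0$ is admissible.

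The function $S(T)=\int_0^T\gamma^2$ is increasing and concave, so $S(uT)\le(1\vee u)S(T)$. Hence

$$\int_0^Tw_0^2=\int_0^\infty S(uT)\frac{k(u)}u\,du\le CS(T),\qquad\int_1^Tw_0\gamma\ge\frac{S(T)-S(1)}C.$$

Since $S(T)\to\infty$, a small enough multiple of $w_0$ satisfies (22).

**Step 3. Proof of C.** Take $w(t)=t^{-1/2}$, and $K$ as in Proposition 3.1 B. Since $\Gamma_{n-1}\ge(n-1)\gamma_n$, the assumption gives

$$\gamma_*:=\liminf_{t\to\infty}\sqrt t\,\gamma(t)>0.$$

Condition (22) holds if $\gamma_*\ge K/c_0$. Replacing the steps by $\ell^2\gamma_n$ multiplies $\gamma_*$ by $\ell^3$. So, for $\ell$ large, the scheme $\overline X$ with drift $b$ and steps $\ell^2\gamma_n$ satisfies (17).

Now $\overline X/\ell$ is the scheme with steps $\gamma_n$ of the diffusion $X_{\ell^2t}/\ell$. This diffusion has drift $\ell b(\ell\,\cdot)$, diffusion matrix $I_2$, and an invariant distribution with a finite moment of order $p$. ∎

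### 3.2 Application to censored jump processes

#### 3.2.1 Presentation and main result

We return to a general process satisfying $\mathcal H$. Let $N$ be a Poisson measure on $\mathbb R_+\times F\times\mathbb R_+$ with intensity $dt\,\pi(dz)\,du$, independent of $W$. We set

$$\Delta_n(x)=\gamma_nb(x)+\sigma(x)(W_{\Gamma_n}-W_{\Gamma_{n-1}}).$$

The Euler scheme with frozen coefficients is

$$\widehat X_n=\widehat X_{n-1}+\Delta_n(\widehat X_{n-1})+\int_{\Gamma_{n-1}}^{\Gamma_n}\!\int_{F\times\mathbb R_+}c(z,\widehat X_{n-1})\,\mathbf 1_{u\le\zeta(z,\widehat X_{n-1})}\,N(dt,dz,du). \tag{23}$$

When $\pi(F)<\infty$, this is the scheme of [18] with a Brownian term added. We denote its empirical measures (1) by $\widehat\nu_n$. It differs from (3) in allowing several jumps in one step.

**Theorem 3.2.**

**A.** *Under $\mathcal H$ and $\sum\gamma_n^3<\infty$, the conclusions of Theorem 2.2 hold for the scheme (3).*

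**B.** *Under $\mathcal H$ and $\sum\gamma_n^2<\infty$, they hold for the scheme (23).*

**C.** *If $\sum\gamma_n^2=\infty$, there is a process on $\mathbb R^2$ which satisfies $\mathcal H$ and has an invariant distribution, but for which, with $\widehat X_0=0$, the sequence $(\widehat\nu_n)$ is a.s. not tight.*

For $\gamma_n=n^{-\theta}$ with $1/3<\theta\le1/2$, the scheme (3) therefore converges for the process of point C, while (23) does not.

#### 3.2.2 Proof of Theorem 3.2

**Step 1. Proof of A and B.** Point A is Theorem 2.2 with $\epsilon_n=\gamma_n$.

The Poisson and Bernoulli laws with mean $s\le1$ are at total variation distance at most $s^2$. So, when (3) and (23) start from the same point at a large step $n$, they can be coupled to agree forever with probability at least $1-\overline\lambda^2\sum_{k>n}\gamma_k^2$. The conclusions of Theorem 2.2 are not affected by the first $n$ steps. Letting $n\to\infty$ proves B.

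**Step 2. A family of positive recurrent processes.** Write $\langle x\rangle=\sqrt{1+x^2}$ and $\phi(y)=\log(1+e^{-y})$. Let $z_1=0$, and let $z_k\ge0$, $k\ge2$, be numbers to be chosen. We take $F=\mathbb N^*$, $\pi(\{k\})=2^{-k}$, $\zeta=1$, $\sigma=I_2$, and

$$b(x,y)=\big(-4x/\langle x\rangle,\ 0\big),\qquad c\big(k,(x,y)\big)=\big(\phi(y),\ z_k-y\big).$$

Assumption $\mathcal H$ holds. We check that an invariant distribution exists for every choice of $(z_k)$.

The second coordinate is a Brownian motion which restarts at rate one from the law $\sum_k2^{-k}\delta_{z_k}$. Its laws at the different times are therefore tight. For $\mathcal V=\langle x\rangle+\phi(y)$, we have

$$A\mathcal V\le-\frac{4x^2}{\langle x\rangle^2}+\frac12+\frac18+\phi(y)+\big(\log2-\phi(y)\big)\le2-\frac{16}5\,\mathbf 1_{|x|>2}.$$

By Itô's formula and localization, the mean proportion of time spent in $\{|x|>2\}$ is asymptotically at most $5/8$. So the time averages of the laws of $X_t$ have a nonzero vague limit point. By the Feller property this finite measure is subinvariant, and hence invariant.

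**Step 3. The effect of a double jump.** Let $N_n$ be the number of jumps of (23) during step $n$. These are independent Poisson variables with means $\gamma_n$, and the marks are i.i.d. with law $\pi$. None of these variables depends on $(z_k)$. Writing $\widehat X_n=(\widehat x_n,\widehat y_n)$, and $k_{n,i}$ for the marks of step $n$, we have

$$\widehat y_n=(1-N_n)\,\widehat y_{n-1}+\sum_{i\le N_n}z_{k_{n,i}}+W^2_{\Gamma_n}-W^2_{\Gamma_{n-1}}.$$

Call a step active if $N_n\ge1$. Since $\sum\gamma_n=\sum\gamma_n^2=\infty$, both $N_n=1$ and $N_n\ge2$ occur infinitely often. Hence there are infinitely many disjoint pairs $n<n'$ of consecutive active steps with $N_n=1$ and $N_{n'}\ge2$.

Fix $k\ge2$. Say that such a pair is of type $k$ if step $n$ has mark $k$ and step $n'$ has exactly two jumps, both with mark $1$. Given the sequence $(N_n\wedge2)$, the pairs are of type $k$ independently, with probabilities bounded below. So a.s. there is a first pair of type $k$. Let $n_k$ be the next active step after it.

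The single jump sends $\widehat y$ near $z_k$, and the double jump reverses its sign. More precisely,

$$\widehat y_{n_k-1}=-z_k+S_k,\qquad S_k=W^2_{\Gamma_{n_k-1}}-2W^2_{\Gamma_{n'-1}}+W^2_{\Gamma_{n-1}}.$$

At step $n_k$, the first coordinate therefore receives a jump of size at least $z_k-S_k$. All its jumps are nonnegative, so

$$\widehat x_m\ge z_k-S_k-4\Gamma_m+W^1_{\Gamma_m}\qquad\text{for all }m\ge n_k. \tag{24}$$

**Step 4. Conclusion.** The joint law of $n_k$, $S_k$ and $W^1$ does not depend on the sequence $(z_j)$. We first choose a deterministic $m_k\ge k$, and then $z_k$, so large that

$$\mathbb P\big(\Gamma_{n_k}>\Gamma_{m_k}/k\big)\le2^{-k},\qquad\mathbb P\Big(z_k-S_k-4\Gamma_{m_k}+\min_{t\le\Gamma_{m_k}}W^1_t<k\Big)\le2^{-k}.$$

By (24) and the Borel–Cantelli lemma, a.s. $\widehat\nu_{m_k}(\{x\ge k\})\ge1-1/k$ for all large $k$. This proves C. ∎
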